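# Fully Parallel Search: Space-Filling That Never Loses to Random Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-discrepancy designs are popular for fully parallel hyperparameter search, but they lose to random search on some objective functions. We ask how much of this risk is unavoidable. Call a randomized design of $n$ points *safe* if, on every objective, its best value is stochastically at most that of random search with $n$ points. Jittered sampling is safe, with root mean square $L_2$ discrepancy of order $n^{-1/2-1/(2d)}$ in fixed dimension $d$. First, we construct a safe design with rate $O(\log^d n/n)$. Second, we show that no safe design beats the rate $\log^{d-1}n/n$, whose logarithmic factor is the square of the unconstrained optimal one. This lower bound only requires that the design never have a larger mean squared integration error than Monte Carlo, and under that weaker requirement we attain it. For safe designs a factor $\log n$ remains open. We close this gap for the related diaphony of every order $\alpha\in(1/2,1)$.

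**Table 1.** Designs of size $n$ in fixed dimension $d\ge2$. Bold entries are proved here. Definitions are in Section 2.

| Design | Safe | Variance-safe | $(\mathbb E D_2^2)^{1/2}$ |
|---|---|---|---|
| Random | yes | yes | $\Theta(n^{-1/2})$ |
| Latin hypercube | no | no | $\Theta(n^{-1/2})$ |
| Jittered | yes | yes | $\Theta(n^{-1/2-1/(2d)})$ |
| Scrambled $(0,m,d)$-net | no | no | $\Theta(\log^{(d-1)/2}n/n)$ |
| **Repulsive (Theorem 4)** | **yes** | **yes** | $O(\log^{d}n/n)$ |
| **Net with repulsive shifts (Theorem 6)** | not claimed | **yes** | $O(\log^{d-1}n/n)$ |
| **Any variance-safe design (Theorem 1)** | | | $\Omega(\log^{d-1}n/n)$ |

## 1 Introduction

A one-shot optimizer chooses $n$ points, evaluates them in parallel and keeps the best. Cauwet et al. (2019) compare the usual samplers for this task. They show that Latin hypercube and jittered sampling have the stochastic dispersion of random search up to constants. They recommend a reshaped scrambled Hammersley design, while warning that low-discrepancy methods can do worse than random search. This raises a question: can a design be nearly as uniform as Hammersley's and never be worse than random search?

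**Contributions.** Section 3 proves lower bounds on the discrepancy of safe designs. In dimension 2, it also shows that their expected $L_\infty$ discrepancy is $\Omega(\log^{3/2}n/n)$. Hence, for large $n$, every randomization of Hammersley's points that keeps the rate $O(\log n/n)$ loses to random search on some objective.

Section 4 constructs a safe design with an explicit density. For fixed $d$, its projection on any $d'$ variables has $L_2$ discrepancy $O(\log^{d'}n/n)$ in root mean square, and expected $L_\infty$ discrepancy $O(\log^{d'+1/2}n/n)$. The same section gives the two constructions that match our lower bounds.

**Uniformity vs safety: earlier work.** The safe designs we know of are stratified or determinantal. The discrepancy of jittered sampling was studied by Pausinger and Steinerberger (2016) and Doerr (2022). Determinantal processes were used for integration by Bardenet and Hardy (2020) and for hyperparameter search by Dodge et al. (2017). Property 1 shows that neither family improves on the jittered rate.

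More uniform designs come with weaker guarantees. Scrambled $(0,m,d)$-nets in base $b\ge d$ reach the lower bound $\log^{(d-1)/2}n/n$ of Roth (1954), as shown by Hickernell (1996). Their variance is within a factor $e$ of Monte Carlo (Owen, 1997a,b). Bansal and Jiang (2025) combine low discrepancy with the Monte Carlo error up to logarithmic factors. We require the factor 1, and for safety we require it for the whole law of the regret. Trade-offs between balance and worst-case variance are also known for treatment assignment (Kallus, 2018; Harshaw et al., 2024).

## 2 Safe space-filling designs

A design is a random tuple $(x_1,\dots,x_n)$ in $[0,1)^d$, with $n\ge2$. Sets and functions are Borel, and logarithms are natural. Unless stated otherwise, $c,C>0$ depend only on $d$ and, where it appears, on $\alpha$. Write
$$\Delta(f)=\sum_i f(x_i)-n\int f .$$

**Safety.** A design is *safe* if $\mathbb P(x_1,\dots,x_n\in B)\le|B|^n$ for every set $B$. With $B=\{f>t\}$, this says that $\min_i f(x_i)$ is stochastically at most the outcome of random search, for every $f$. A design is *variance-safe* if $\mathbb E\Delta(f)^2\le n\operatorname{Var}f$ for every bounded $f$.

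**Stratified and determinantal sampling.** Drawing one independent uniform point in each of $n$ strata of equal volume is safe, by the AM–GM inequality. So is a rank-$n$ projection determinantal process with uniform intensity: the probability above is the determinant of a positive semidefinite $n\times n$ matrix of trace $n|B|$.

**Performance measures.** Let $r(h)=\prod_j\max(1,|h_j|)$ for $h\in\mathbb Z^d$. With $R$ ranging over half-open axis-parallel boxes, set
$$D_\infty=\frac1n\sup_R|\Delta(1_R)|,\qquad D_2^2=\frac1{n^2}\int\Delta(1_{[0,u)})^2\,du,$$
$$F_\alpha^2=\sum_{h\ne0}r(h)^{-2\alpha}\Big|\frac1n\sum_k e^{2\pi i h\cdot x_k}\Big|^2\qquad(\alpha>1/2).$$
The diaphony $F_\alpha$ is the worst-case integration error in the Korobov space of smoothness $\alpha$. We use the classical count
$$\#\{h:r(h)\le y\}\asymp y\log^{d-1}y\qquad(y\ge2),\tag{1}$$
which also holds for $h$ with positive coordinates.

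**Lemma 1.** *A design is safe if and only if*
$$\mathbb E\prod_i w(x_i)\le\Big(\int w\Big)^n\quad\text{for all bounded }w\ge0.\tag{2}$$
*A safe design is variance-safe, and*
$$\mathbb E e^{\Delta(f)}\le\exp\Big(n\int f^2\Big)\quad\text{whenever }|f|\le1.\tag{3}$$

*Proof.* Indicators in (2) give safety. Conversely, assume safety. By homogeneity take $0\le w\le1$, and first let $w$ be a dyadic step function. Form a random set $B$ by keeping each cell of a finer dyadic grid independently, with probability the value of $w$ on it. Fixed points $x_i$ all lie in $B$ with probability at least $\prod w(x_i)$. Thus $\mathbb E\prod w(x_i)\le\mathbb E|B|^n$, which tends to $(\int w)^n$ as the grid is refined.

Take $w=1+tf$, where $f$ is a dyadic step function of mean zero, and let $t\to0$ from both sides. This gives $\mathbb E\Delta(f)=0$, so the mean measure of the design is $n$ times Lebesgue measure. Both sides of (2) are therefore $L^1$-continuous on $[0,1]$-valued functions, and (2) follows in general.

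For any bounded $f$ of mean zero, the $t^2$ term of (2) with $w=1+tf$ gives $\mathbb E\sum_{i\ne j}f(x_i)f(x_j)\le0$. This is variance-safety. Finally, (3) follows from $w=e^f\le1+f+f^2$. ∎

## 3 Theory: how uniform can a safe design be?

### 3.1 Negatively correlated designs stop at the jittered rate

The pair intensity $\rho$, when it exists, is the density of $\mathbb E\sum_{i\ne j}\delta_{(x_i,x_j)}$. The stratified and determinantal designs above satisfy $\rho\le n^2$.

**Property 1.** *If the mean measure is uniform and $\rho\le n^2$, then $\mathbb ED_2^2\ge c\,n^{-1-1/d}$.*

*Proof.* Put $q=n^2-\rho$. Then $0\le q\le n^2$ and $\int q(x,y)\,dy=n$. Since $\Delta(1_A)=-\Delta(1_{A^c})$, we have $\mathbb E\Delta(1_A)^2=\int_{A\times A^c}q$. Hence
$$n^2\,\mathbb ED_2^2=\frac12\iint q(x,y)\,s(x,y)\,dx\,dy,$$
where $s(x,y)$ is the volume of the $u$ for which $[0,u)$ contains exactly one of $x,y$.

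Let $\delta=n^{-1/d}/4$. At least half the mass of $q(x,\cdot)$ lies in $\{\|y-x\|_\infty\ge\delta\}$. Take such a $y$, with $x\in[0,1/4)^d$. Either some $y_j\ge x_j+\delta$, or $y\in[0,1/2)^d$ and some $x_j\ge y_j+\delta$. Choosing $u_j$ between $x_j$ and $y_j$, and the other coordinates above $1/2$, gives $s(x,y)\ge2^{1-d}\delta$. The double integral is thus at least $cn\delta$. ∎

### 3.2 A lower bound for all variance-safe designs

For a variance-safe design, the identity $\langle f,Sf\rangle=\mathbb E\Delta(f)^2/n$ on bounded functions defines an operator on $L^2$ with $0\preceq S\preceq I$. The operator $T=I-S$ measures the gain over random search. The next lemma bounds the total gain.

**Lemma 2.** $\operatorname{tr}T\le n$.

*Proof.* Take a dyadic grid with cells $A$ of volume $v$, containing $N_A$ points. Since $N_A^2\ge N_A$ and $\sum N_A=n$,
$$\sum_A\frac{\langle1_A,S1_A\rangle}{v}=\frac{\mathbb E\sum_A(N_A-nv)^2}{nv}=\frac{\mathbb E\sum_AN_A^2}{nv}-n\ge\frac1v-n.$$
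So the compression of $T$ to step functions on this grid has trace at most $n$. These spaces increase to a dense subspace, and $T\succeq0$. ∎

**Theorem 1.** *Every variance-safe design, hence every safe design, satisfies*
$$(\mathbb ED_2^2)^{1/2}\ge c\,\frac{\log^{d-1}n}{n},\qquad(\mathbb EF_\alpha^2)^{1/2}\ge c\Big(\frac{\log^{d-1}n}{n}\Big)^{\alpha}\quad(\alpha>1/2).$$

*Proof.* Let $K\succeq0$ be of trace class, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $v_j$. By Lemma 2,
$$\frac1n\operatorname{tr}(SK)\ge\frac{\lambda_{2n}}n\sum_{j\le2n}\big(1-\langle v_j,Tv_j\rangle\big)\ge\lambda_{2n}.$$
The left side is $\mathbb ED_2^2$ when $K$ has kernel $\prod_j(1-\max(x_j,y_j))$. This is a reflected Brownian sheet covariance, with eigenvalues $\prod_j(\pi(k_j-\frac12))^{-2}$ for integers $k_j\ge1$. The left side is $\mathbb EF_\alpha^2$ when $K$ is the Fourier multiplier $r(h)^{-2\alpha}1_{h\ne0}$. In both cases (1) gives the required bound on $\lambda_{2n}$. ∎

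### 3.3 Hammersley's rate is not safe

We combine Lemma 2 with the Riesz product of Halász (1981).

**Theorem 2.** *In dimension 2, every safe design has $\mathbb ED_\infty\ge c\log^{3/2}n/n$.*

*Proof.* Since $D_\infty\ge1/n$, we may assume $n$ large. Let $m$ be minimal with $N:=(m+1)2^m\ge700n$. Then $m$ and $\nu:=n2^{-m}$ are both of order $\log n$, and $\nu\ge1$.

For a dyadic rectangle $R$, let $\psi_R$ be its $\pm1$-valued product Haar function. By Fubini's theorem,
$$a_R:=\frac1{|R|}\int\Delta(1_{[0,u)})\psi_R(u)\,du=\Delta(\tau_R),$$
where $\tau_R$ is the product of the tent functions of height $1/2$ on the sides of $R$. We have $\|\tau_R\|_2^2=|R|/144$, so $\mathbb E|a_R|\le\sqrt{n|R|}$ for every $R$.

We first prove a reverse bound on average over the $N$ rectangles of area $2^{-m}$. Say that such a rectangle has shape $j$ if its sides are $2^{-j}\times2^{j-m}$. Put $v_R=\tau_R/\|\tau_R\|_2$ and $K=\sum_Rv_R\otimes v_R$.

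A rectangle meets $2^t$ rectangles of any shape differing from its own by $t$. Each corresponding inner product is at most $9\cdot2^{-t}$, since $0\le v_R\le3|R|^{-1/2}$. Hence $\operatorname{tr}K^2\le163N$. As $\operatorname{tr}T^2\le n$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}(SK)\ge N-\sqrt{163Nn}\ge N/2.$$
So the average of $\mathbb Ea_R^2$ is at least $\nu/288$. Applying (3) to $\pm\tau_R/\sqrt\nu$ gives $\mathbb Ea_R^4\le C\nu^2$. By Hölder's inequality, the average of $\mathbb E|a_R|$ is at least $c\sqrt\nu$.

Now let $f_j=\sum_{R\text{ of shape }j}\operatorname{sgn}(a_R)\psi_R$, with $\operatorname{sgn}0=1$. For $0<\gamma\le1/4$, put $\Psi=\prod_{j=0}^m(1+\gamma f_j)\ge0$. A product $f_{j_1}\cdots f_{j_k}$ with $j_1<\dots<j_k$ is a signed sum of the Haar functions with sides $2^{-j_k}\times2^{j_1-m}$. Thus $\int\Psi=1$ and $\|\Psi-1\|_1\le2$.

In the expansion of $\Psi$, the products with $j_k-j_1=t\ge1$ have total coefficient at most $(m+1)\gamma^2(1+\gamma)^{t-1}$. Integrating $\Delta(1_{[0,u)})$ against $\Psi-1$ therefore gives
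$$2n\,\mathbb ED_\infty\ge(m+1)\sqrt\nu\,\Big(c\gamma-\gamma^2\sum_{t\ge1}(1+\gamma)^{t-1}2^{-t/2}\Big).$$
The series is bounded for $\gamma\le1/4$, so a small constant $\gamma$ proves the claim. ∎

## 4 Theory of safe repulsion: approaching the lower bounds

### 4.1 Repulsive designs

Let $\Omega$ be a measurable space, and let $\phi$ be a measurable map from $\Omega$ to a Euclidean space, with $\sup\|\phi\|<1$. For $N\ge2$ and a finite nonzero measure $\mu$ on $\Omega$, define the probability measure
$$d\mathbb P_{N,\mu}=\frac1{Z_N(\mu)}\prod_{i<j}\big(1-\langle\phi(x_i),\phi(x_j)\rangle\big)\,d\mu(x_1)\cdots d\mu(x_N).$$
Kernel Gibbs measures were proposed for integration by Rouault et al. (2024). Here the affine form of each factor is what gives safety.

Lemmas 3 and 4 adapt known arguments. For finite $\Omega$, Lee et al. (2025) show that polynomials such as $Z_N$ are Lorentzian in the sense of Brändén and Huh (2020). The induction below is the trickle-down argument of Oppenheim (2018). Lemma 4 is the step from log-concavity to entropic independence in Anari et al. (2022). Lemma 5, which we have not seen elsewhere, supplies the uniformity.

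**Lemma 3.** *Under $\mathbb P_{N,\mu}$, $\operatorname{Cov}(g(x_1),g(x_2))\le0$ for every bounded $g$.*

*Proof.* We use induction on $N$, for all $\mu$ at once. For $N=2$, subtract a constant so that $\int g\,d\mu=0$. The covariance is then at most
$$\mathbb E\,g(x_1)g(x_2)=-\frac1{Z_2(\mu)}\Big\|\int g\phi\,d\mu\Big\|^2\le0.$$

Let $N\ge3$, and let $\pi$ be the law of $x_1$. The operator $Qg(z)=\mathbb E[g(x_1)\mid x_2=z]$ is self-adjoint on $L^2(\pi)$. Given $x_N=z$, the other points have law $\mathbb P_{N-1,\mu_z}$, with $d\mu_z=(1-\langle\phi,\phi(z)\rangle)\,d\mu$. By induction and exchangeability,
$$\mathbb E[g(x_1)g(x_2)\mid x_N]\le(Qg(x_N))^2.$$
Taking expectations gives $Q\preceq Q^2$.

The law of $(x_1,x_2)$ has density at least some $\eta>0$ with respect to $\pi\otimes\pi$. So $Q$ has norm at most $1-\eta$ on functions of mean zero. Every spectral value $\lambda$ on that subspace satisfies $\lambda\le\lambda^2$ and $\lambda<1$, hence $\lambda\le0$. ∎

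**Lemma 4.** *Under $\mathbb P_{N,\mu}$, $\mathbb E\prod_iw(x_i)\le(\mathbb Ew(x_1))^N$ for every bounded $w\ge0$.*

*Proof.* Put $w_t=1+t(w-1)$ and $z(t)=\mathbb E\prod_iw_t(x_i)$. For $0\le t<1$, let $g=(w-1)/w_t$, and let $\mathbb E_t$ refer to $\mathbb P_{N,w_t\mu}$. Then $z'/z=N\,\mathbb E_tg(x_1)$, and by Lemma 3
$$\frac{z''}z=N(N-1)\,\mathbb E_t\,g(x_1)g(x_2)\le\frac{N-1}N\Big(\frac{z'}z\Big)^2.$$
So $z^{1/N}$ is concave on $[0,1]$. Therefore $z(1)^{1/N}\le1+z'(0)/N=\mathbb Ew(x_1)$. ∎

**Lemma 5.** *Let $Y=\sum_i\langle a,\phi(x_i)\rangle$. Under $\mathbb P_{N,\mu}$, whatever $N$ and $\mu$,*
$$\operatorname{Var}Y\le\|a\|^2,\qquad\mathbb Ee^{Y-\mathbb EY}\le e^{\|a\|^2/2}.$$

*Proof.* We probe the design with two artificial points. Fix a small $t>0$, and add points $p,q$ to $\Omega$ with $\phi(p)=0$ and $\phi(q)=-ta$. Let $\mu_\varepsilon=\mu+\varepsilon\delta_p+\varepsilon\delta_q$, and define
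$$M_{uv}=\mathbb P_{N+2,\mu_\varepsilon}(x_1=u,\ x_2=v),\qquad u,v\in\{p,q\}.$$
Some nonzero function $g$ supported on $\{p,q\}$ has $g(x_1)$ of mean zero under this law. By Lemma 3, $M$ is therefore not positive definite. Its diagonal is positive, so $\det M\le0$.

Let $W=\prod_{i\le N}(1+t\langle a,\phi(x_i)\rangle)$. As $\varepsilon\to0$,
$$\varepsilon^{-2}M\longrightarrow\frac{Z_N(\mu)}{Z_{N+2}(\mu)}\begin{pmatrix}1&\mathbb EW\\ \mathbb EW&(1-t^2\|a\|^2)\,\mathbb EW^2\end{pmatrix},$$
with expectations under $\mathbb P_{N,\mu}$. Hence $\operatorname{Var}W\le t^2\|a\|^2\,\mathbb EW^2$. Since $W=1+tY+O(t^2)$ uniformly, letting $t\to0$ gives the variance bound.

Tilting $\mathbb P_{N,\mu}$ by $e^{sY}$ only replaces $\mu$ by $e^{s\langle a,\phi\rangle}\mu$. The variance bound thus gives $\frac{d^2}{ds^2}\log\mathbb Ee^{sY}\le\|a\|^2$ for all $s$. Integrating twice concludes. ∎

Now let $G$ be a compact metrizable abelian group with its Haar probability measure. Let $\mathcal H$ be a finite set of nontrivial characters, closed under conjugation. Choose weights $c_\chi=c_{\bar\chi}>0$ with $\sum_{\mathcal H}c_\chi<1$, and put $\kappa=\sum_{\mathcal H}c_\chi\chi$. The **repulsive design** has density proportional to
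$$\prod_{1\le i<j\le n}\big(1-\kappa(x_i-x_j)\big).$$

**Theorem 3.** *The repulsive design has the following properties.*

1. *It satisfies (2). In particular, on the torus $[0,1)^d$ it is safe.*
2. *Let $g$ be real and spanned by $1$ and $\mathcal H$, and put $\|g\|_\kappa^2=\sum_{\mathcal H}|\hat g(\chi)|^2/c_\chi$. Then $\mathbb E\Delta(g)^2\le\|g\|_\kappa^2$ and $\mathbb Ee^{\Delta(g)}\le e^{\|g\|_\kappa^2/2}$.*
3. *For every nontrivial character $\chi$, $\mathbb E|\sum_i\chi(x_i)|^2\le n$. For $\chi\in\mathcal H$, this expectation is also at most $1/c_\chi$.*

*Proof.* Take $\phi(x)=(\sqrt{c_\chi}\,\chi(x))_{\chi\in\mathcal H}$ in $\mathbb C^{\mathcal H}$, viewed as a real Euclidean space. Then $\langle\phi(x),\phi(y)\rangle=\kappa(x-y)$. By translation invariance each $x_i$ is uniform, so Lemma 4 gives item 1.

We have $g-\int g=\langle a,\phi\rangle$ with $a_\chi=\overline{\hat g(\chi)}/\sqrt{c_\chi}$, so Lemma 5 gives item 2. For item 3, apply Lemma 3 and item 2 to the real and imaginary parts of $\chi$. ∎

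### 4.2 A safe design with low discrepancy on all projections

Let $\ell=2+2\log n$, so that $\sum_{0<|k|\le n}1/|k|\le\ell$. On the torus, take
$$\kappa(x)=\frac12\Bigg[\prod_{j=1}^d\Big(1+\frac2{d\ell}\sum_{k=1}^n\frac{\cos2\pi kx_j}{k}\Big)-1\Bigg].\tag{4}$$
A frequency $h\ne0$ with $\|h\|_\infty\le n$ and $s$ nonzero coordinates has weight $c_h=1/(2(d\ell)^sr(h))$. These weights sum to at most $(e-1)/2<1$.

**Theorem 4.** *For all $n\ge2$ and $d\ge1$, the repulsive design with kernel (4) is safe. Its projection on any $d'$ coordinates satisfies*
$$(\mathbb ED_2^2)^{1/2}\le\frac{2\sigma}n,\qquad\mathbb ED_\infty\le\frac{C\sigma\sqrt{d'\ell}}n,\qquad\text{where }\sigma=(\sqrt d\,\ell)^{d'}$$
*and $C$ is an absolute constant.*

*Proof.* Safety is Theorem 3. The indicator of an interval has Fourier coefficients at most $1/(\pi|k|)$ in modulus for $k\ne0$. Its Fejér mean, with multiplier $(1-|k|/n)_+$, takes values in $[0,1]$. The squared $L^2$ error of this mean is at most
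$$2\sum_{k\ge1}\frac{\min(1,k/n)^2}{\pi^2k^2}\le\frac1n.$$

Let $R$ be a box in the chosen $d'$ coordinates. Let $g_R$ be the product of the Fejér means of its sides, and put $f_R=1_R-g_R$. Then $|f_R|\le1$, and telescoping the product gives $\|f_R\|_2\le d'/\sqrt n$. Since $d\ell^2\ge4$,
$$\|g_R\|_\kappa^2\le2\big(1+d\ell^2/\pi^2\big)^{d'}\le\sigma^2.$$
Apply Theorem 3 to $g_R$ and variance-safety to $f_R$. This gives $(\mathbb E\Delta(1_R)^2)^{1/2}\le\sigma+d'\le2\sigma$, and the first bound follows.

There are at most $N=(n+1)^{2d'}$ boxes with corners on the grid of mesh $1/n$. Any box lies between two of them whose volumes differ by at most $2d'/n$. Theorem 3 and (3) give
$$\mathbb Ee^{t\Delta(g_R)}\le e^{t^2\sigma^2/2}\quad(t\in\mathbb R),\qquad\mathbb Ee^{\pm\Delta(f_R)}\le e^{d'^2}.$$
The exponential-moment bound for the expectation of a maximum then yields
$$n\,\mathbb ED_\infty\le\sigma\sqrt{2\log(2N)}+d'^2+\log(2N)+2d'.$$
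We conclude using $\log(2N)\le2d'\ell$ and $\sigma\ge\max(d'\ell,2^{d'})$. ∎

### 4.3 The lower bound is attained for diaphony

**Theorem 5.** *Let $1/2<\alpha<1$. The infimum of $(\mathbb EF_\alpha^2)^{1/2}$ over safe designs is of order $(\log^{d-1}n/n)^\alpha$.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, random search handles bounded $n$. For large $n$, put
$$y=\frac n{\log^{d-1}n},\qquad\mathcal H=\{h\ne0:r(h)\le y\},\qquad\Lambda=\sum_{\mathcal H}r(h)^{-\alpha},$$
and use the weights $c_h=r(h)^{-\alpha}/(2\Lambda)$. By Theorem 3,
$$\mathbb EF_\alpha^2\le\frac{2\Lambda^2}{n^2}+\frac1n\sum_{r(h)>y}r(h)^{-2\alpha}.$$
Partial summation from (1) bounds $\Lambda$ by $Cy^{1-\alpha}\log^{d-1}n$, and the last sum by $Cy^{1-2\alpha}\log^{d-1}n$. Both terms on the right are therefore $O(y^{-2\alpha})$. ∎

### 4.4 The lower bound is attained by a variance-safe design

A scrambled digital net exceeds the Monte Carlo variance because of only $O(\log^{d-1}n)$ characters. We damp them by superposing translates of the net, with the translations drawn from a repulsive design.

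Let $b$ be the least prime with $b\ge d$. Represent points by their base-$b$ digits, as elements of $G=(\mathbb F_b^{\mathbb N})^d$. For $\mathbf k\in\mathbb N_0^d$, let $H_{\mathbf k}$ be the set of characters whose last digit used in coordinate $j$ is digit $k_j$, where $k_j=0$ means that none is used. With $|\mathbf k|=\sum k_j$, we have $|H_{\mathbf k}|\le b^{|\mathbf k|}$. Let $f_{\mathbf k}$ be the orthogonal projection of $f$ on the span of $H_{\mathbf k}$.

We use three standard facts (Faure, 1982; Owen, 1997a,b). For the formulation by characters, see Dick and Pillichshammer (2010, Chapter 13).

**(a)** After nested uniform scrambling of any $N$-point multiset $\mathcal Y$, each point is uniform, and
$$\mathbb E\Delta(f)^2=N\sum_{\mathbf k\ne0}\Gamma_{\mathbf k}(\mathcal Y)\|f_{\mathbf k}\|_2^2,\qquad\Gamma_{\mathbf k}(\mathcal Y)=\frac1{N|H_{\mathbf k}|}\sum_{\chi\in H_{\mathbf k}}\Big|\sum_{y\in\mathcal Y}\chi(y)\Big|^2.$$

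**(b)** For every $m\ge0$, some subgroup $\mathcal P\subset G$ of order $b^m$ is a $(0,m,d)$-net: each $b$-adic box of volume $b^{-m}$ contains one of its points. Translations in $G$ and scrambling preserve the net property.

**(c)** For this net, $\Gamma_{\mathbf k}=0$ if $0<|\mathbf k|\le m$, and $\Gamma_{\mathbf k}=1$ if $|\mathbf k|\ge m+d$. Moreover $\Gamma_{\mathbf k}\le e$ for all $\mathbf k\ne0$.

**Theorem 6.** *The infimum of $(\mathbb ED_2^2)^{1/2}$ over variance-safe designs is of order $\log^{d-1}n/n$.*

*Proof.* By Theorem 1, it suffices to construct a design.

A character sums over $\mathcal P$ to $b^m$ if it is trivial on $\mathcal P$, and to $0$ otherwise. Let $\mathcal H$ consist of the characters that are trivial on $\mathcal P$ and belong to some $H_{\mathbf k}$ with $m<|\mathbf k|<m+d$. By (a) and (c), each such $H_{\mathbf k}$ contains at most $e|H_{\mathbf k}|b^{-m}\le eb^d$ of them. Hence $|\mathcal H|\le C(m+1)^{d-1}$.

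Take an integer $L\ge\max(2,6|\mathcal H|)$. Draw $z_1,\dots,z_L\in G$ from the repulsive design with weights $1/(2|\mathcal H|)$ on $\mathcal H$, or independently if $\mathcal H$ is empty. Let $\mathcal Y$ be the multiset union of the translates $\mathcal P+z_i$. Character sums over $\mathcal Y$ factor, so Theorem 3 gives
$$\mathbb E\Gamma_{\mathbf k}(\mathcal Y)\le\Gamma_{\mathbf k}(\mathcal P)\cdot\begin{cases}2|\mathcal H|/L&\text{if }m<|\mathbf k|<m+d,\\1&\text{for every other }\mathbf k\ne0.\end{cases}$$
All these bounds are at most $1$, and they vanish for $|\mathbf k|\le m$. Apply one independent scrambling to the whole of $\mathcal Y$. By (a), the result is a variance-safe design of size $Lb^m$.

In one dimension, the level-$k$ component of $1_{[0,u)}$ has squared norm at most $b^{1-k}$. Indeed, for $k\ge1$ only the $b$-adic interval of that length containing $u$ contributes. Therefore, for every $u\in[0,1]^d$,
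$$\mathbb E\Delta(1_{[0,u)})^2\le Lb^m\sum_{|\mathbf k|>m}b^{d-|\mathbf k|}\le CL(m+1)^{d-1}.\tag{5}$$

It remains to reach an arbitrary size $n$. Choose $L\ge2$ of order $\log^{d-1}n$ such that $L\ge6|\mathcal H|$ for all $m\le1+\log_2n$. Write $n=Lq+s$ with $0\le s<L$. If $q=0$, random search suffices. Otherwise let $m$ be minimal with $b^m\ge q$.

By (b), the slab $[0,qb^{-m})\times[0,1)^{d-1}$ almost surely contains exactly $Lq$ points. Keep these points and stretch the slab onto the cube. A mean-zero function $f$ pulls back, extended by zero, to a mean-zero function of squared norm $qb^{-m}\|f\|_2^2$. So variance-safety is preserved. Anchored boxes pull back to anchored boxes, so (5) is preserved too.

Finally add $s$ independent uniform points. This keeps variance-safety and adds at most $L$ to (5). We obtain $n^2\,\mathbb ED_2^2\le C\log^{2d-2}n$. ∎

## 5 Conclusion

**Theoretical results.** In fixed dimension, never losing to random search costs only logarithmic factors in discrepancy, and for $d\ge2$ some cost is unavoidable. We determined the optimal order for variance-safe designs in $L_2$ discrepancy, and for safe designs in diaphony with $1/2<\alpha<1$. For safe designs in $L_2$ discrepancy, the optimal exponent of $\log n$ lies between $d-1$ and $d$. For $d\ge2$ we have not determined it.

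**Practical consequences.** Safety is compatible with reshaping. If a measurable map sends the uniform law to a search distribution $P_s$, it sends a safe design to one that never loses to independent sampling from $P_s$. This covers the Recentering and Cauchy transformations of Cauwet et al. (2019). The stochastic dispersion is then at most that of the corresponding random search, with no extra constant, on every set of critical variables. We have not quantified the gain in simple regret or analysed the cost of sampling from (4).
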